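# A Law of the Iterated Logarithm for Active Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for domain adaptation should reach the Bayes error on the target whatever the source is, and should pay for target labels only where the source is uninformative. Existing nonparametric guarantees of this kind assume a continuous regression function. We determine their cost under covariate shift with an *arbitrary measurable* regression function. The learner observes streams of labeled source data and unlabeled target data. On every problem, with probability $1-\delta$ for a fixed $\delta\in(0,1/2)$, its sequence of errors must converge to the Bayes error, and it must make at most $\psi(B)$ queries in total if the unknown target-to-source density ratio is at most $B$. For nondecreasing $\psi$, on every uncountable complete separable metric space, this is possible if and only if $\psi(B)/\ln\ln B\to\infty$. With $c\ln\ln B$ queries, $c\ge1$, the best limiting excess error is $\Theta(1/\sqrt c)$. Our algorithm also localizes its queries: under a tail condition much weaker than finite relative entropy, with high probability all but finitely many of them fall in a set of source probability zero. The results are asymptotic and give no rate of convergence.

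## 1 Introduction

In domain adaptation, labels are plentiful for a *source* distribution and expensive for the *target* distribution on which the learner is evaluated. Under covariate shift the two share a regression function. Berlind and Urner [1] proposed that the learner should decide for itself which target labels it needs, so that a poor source raises the number of queries and leaves the accuracy intact. Their algorithm, ANDA, achieves this for uniformly continuous regression functions.

Without distribution shift, consistency requires no continuity [2, 3]. For ANDA it is essential. Let the source be uniform on $[0,1]$, let the target be a nonatomic distribution on a Lebesgue null set, and let the label be positive exactly on that set. A large enough source sample surrounds every target sample point, so ANDA's safe rule asks for no labels and the target error is 1. The target can also reveal its singularity arbitrarily slowly. It is therefore unclear whether a learner that is consistent on all problems can ever afford to stop querying.

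We show that it can, and we determine how many labels it needs. Our algorithm, LARA (Lazily Audited Ratio Adaptation), queries target points according to a lower confidence bound on the local density ratio. It uses the answers to audit a predictor trained on the source. Our results, all under covariate shift, are as follows.

**Bounding the loss.** Fix a nondecreasing budget $\psi$ with $\psi(B)/\ln\ln B\to\infty$. Theorem 1 shows that, with probability $1-\delta$, the loss of LARA converges to the Bayes loss. This holds in every separable metric space, for all marginals and every measurable regression function. With a budget of $c\ln\ln B$, the limiting excess loss is at most $80/\sqrt c$.

**Bounding the number of queries.** Theorem 2 shows that, with high probability, LARA makes at most $\psi(B)$ queries in its entire infinite run when the density ratio is at most $B$. It is not told $B$. For general marginals, its querying intensity at points of large density ratio $z$ is at most $(\ln\ln z)^{1+o(1)}$.

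**A matching lower bound.** Theorem 3 shows that, on $[0,1)$ and for $\delta<1/2$, every learner with limiting excess loss $\epsilon\le 1/25$ needs a budget of order $\epsilon^{-2}\ln\ln B$. This includes learners that know the source marginal and use labels to choose their queries. If convergence is required with probability one, no budget suffices.

The iterated logarithm arises as follows. As the source sample grows, the regression function that it displays on the target can change many times. A density ratio of $B$ permits about $\ln B$ substantial changes, and no more. Checking $\ln B$ candidates against one reusable labeled sample takes about $\ln\ln B$ labels. Continuity hides this effect: for continuous regression functions, every unbounded budget suffices (Appendix B).

Later work refined the rates of [1] under Hölder assumptions [4]. To our knowledge, the query complexity of universally consistent adaptation has not been studied before. Appendix A discusses related work and the origins of our tools.

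### 1.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space. A *problem* consists of a source marginal $P$, a target marginal $Q$, and a Borel function $f:\mathcal X\to[-1,1]$. In both domains, the label $y\in\{-1,1\}$ of a point $x$ has mean $f(x)$. With $\operatorname{sign}(0)=1$, the target loss of a classifier $h$ exceeds the Bayes loss by
$$\mathcal E(h)=\int |f|\,\mathbf 1[h\ne\operatorname{sign}f]\,dQ .$$
We write $\|g\|_D=\int_D|g|\,dQ$ and $\|g\|=\|g\|_{\mathcal X}$. Note that $\mathcal E(\operatorname{sign}g)\le\|g-f\|$.

The Lebesgue decomposition gives a set $N$ with $P(N)=0$ and a *density ratio* $z$ such that $Q(A)=\int_Az\,dP+Q(A\cap N)$ for all Borel $A$. We set $z=\infty$ on $N$. A problem is *$B$-bounded* if $Q(A)\le B\,P(A)$ for all Borel $A$. In the terminology of [1], every Borel set then has weight ratio at least $1/B$.

In round $n=1,2,\dots$ the learner receives a labeled source example and an unlabeled target point, all drawn independently. It may query the label of any target point seen so far, and it then outputs a classifier $h_n$. Learners are measurable and may be randomized. A *budget* is a nondecreasing function $\psi:[1,\infty)\to[0,\infty)$, and we put
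$$c(\psi)=\liminf_{B\to\infty}\frac{\psi(B)}{\ln\ln B}\in[0,\infty].$$

**Definition** ($(\psi,\epsilon,\delta)$-adaptive learner)**.** A learner is *$(\psi,\epsilon,\delta)$-adaptive* if on every problem, with probability at least $1-\delta$, both of the following hold:

1. $\limsup_n\mathcal E(h_n)\le\epsilon$;
2. if the problem is $B$-bounded, the total number of queries over all rounds is at most $\psi(B)$.

## 2 The algorithm

LARA takes a budget $\psi$, a confidence parameter $\delta\in(0,1)$, and a weight ratio $w\in(0,1]$ above which it should not query. We describe its ingredients in turn.

**Cells.** Fix a dense sequence of prototypes in $\mathcal X$. Two points lie in the same cell of the partition $\mathcal A_t$ if, for every $i\le t$, they have the same nearest neighbor among the first $i$ prototypes (ties go to the lower index). These partitions are nested, and $|\mathcal A_t|\le2^t$ because each new prototype splits a cell into at most two parts. They generate the Borel $\sigma$-algebra, because the nearest prototype of $x$ converges to $x$. Let $C_t(x)$ be the cell of $\mathcal A_t$ containing $x$.

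**Estimates.** Phase $t=1,2,\dots$ takes place in round $2n_t$, where $n_t=\lceil2\cdot16^t\ln(12\cdot4^t/\delta)\rceil$. The output changes only in these rounds. The source examples and the odd-numbered target points form the *estimation data*. The even-numbered target points $U_1,U_2,\dots$, with hidden labels $Y_1,Y_2,\dots$, form the *pool*.

Let $\hat P_t$ and $\hat Q_t$ be the empirical marginals of the first $n_t$ estimation points from each domain. The *source estimate* $u_t(x)$ is the average label of those source points that lie in $C_t(x)$, or $0$ if there are none. The *certified ratio* is
$$R_t(x)=\max_{s\le t}\frac{\hat Q_s(C_s(x))-4^{-s}}{\hat P_s(C_s(x))+4^{-s}}\le4^t .$$

**Levels.** Set
$$B_j=\exp(\exp(2^j)),\qquad a_j=j^32^j .$$
Fix an integer $j_0\ge10$ with $2^{j_0}\ge\ln(2/\delta)$ and $B_{j_0}\ge w^{-2}$. The *level* $L_t(x)$ is the largest $j\ge j_0$ with $B_j\le R_t(x)$, or $0$ if there is none. It is nondecreasing in $t$ and constant on the cells of $\mathcal A_t$.

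A region of level $j$ may use the first $a_j$ pool points, subject to a cap that enforces the budget. The cap $k(b)$ is the largest $j\in\{j_0,\dots,b\}$ with $a_j\le\psi(B_b)$, or $0$ if there is none.

**Audits.** Let $G_b$ be the class of functions that are constant on the cells of $\mathcal A_{\lfloor b/2\rfloor}$ and take values in $2^{-b}\mathbb Z\cap[-1,1]$. These classes are nested, and $|G_b|+1\le\exp(2^b)$ for $b\ge10$. For $j_0\le j\le b$ put $\tau_{j,b}=8\sqrt{2^b/a_j}$.

Each pair $(j,b)$ stores a *snapshot*, consisting of a region and an estimate, together with a *verdict* on it. The pair repeats its audit only when the region or the estimate has moved. Movement under a measure $\mu$ is measured by
$$d_\mu\big((D,u),(D',u')\big)=\mu(D\triangle D')+\int_{D\cap D'}|u-u'|\,d\mu .$$

---
**Algorithm 1** LARA, phase $t$

1. Compute $u_t$, $L_t$ and $b_t=\max_xL_t(x)$. Set $f_t\leftarrow u_t$.
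2. Query every unlabeled $U_i$ with $i\le a_{\min\{L_t(U_i),\,k(b_t)\}}$.
3. The *active* pairs are $(j,j)$ for $j_0\le j<k(b_t)$, and $(k(b_t),b_t)$ if $k(b_t)>0$.
4. For each active pair $(j,b)$, with *layer* $D=\{x:j\le L_t(x)\le b\}$:
   - If the pair has no snapshot, or its snapshot is at $d_{\hat Q_t}$-distance more than $2^{-b}$ from $(D,u_t)$, store the snapshot $(D,u_t)$ and the verdict $\mathrm{Audit}(j,b,D,u_t)$.
   - If the stored verdict is a function $g$, set $f_t\leftarrow g$ on $D$.
5. **Return** $\operatorname{sign}f_t$.

---
**Algorithm 2** Audit$(j,b,D,u)$

1. Let $\mathcal V=G_b\cup\{u\}$ and $\mathcal S=\{\operatorname{sign}(v-v'):v,v'\in\mathcal V\}$.
2. For $v\in\mathcal V$ compute
$$\hat\Delta(v)=\max_{s\in\mathcal S}\Big|\frac1{a_j}\sum_{i\le a_j}\mathbf 1_D(U_i)\,s(U_i)\,\big(Y_i-v(U_i)\big)\Big| .$$
3. **Return** "accept" if $\hat\Delta(u)\le2\tau_{j,b}$, and otherwise a minimizer of $\hat\Delta$ over $G_b$.

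---

The active layers are disjoint. The pool points needed in phase $t$ have arrived, since $a_j\le B_j\le4^t\le n_t$ for every active pair $(j,b)$. Step 2 of Algorithm 1 supplies all labels used by the audits. As in ANDA, the choice of queries does not depend on any label.

## 3 Performance guarantees

The results of this section hold for every problem on every separable metric space. Proofs are in Appendix C.

Let $\Omega_1$ be the event that, for all $t$ and all $C\in\mathcal A_t$, the numbers $\hat P_t(C)$, $\hat Q_t(C)$ and $\int_Cu_t\,d\hat P_t$ are within $4^{-t}$ of $P(C)$, $Q(C)$ and $\int_Cf\,dP$ respectively. Each is an average of $n_t$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give $\Pr[\Omega_1]\ge1-\delta/2$.

### 3.1 Bounding the loss

A fixed set of labels must serve a pair $(j,b)$ for possibly infinitely many phases. Some source estimate could eventually fit those labels by chance. The next lemma controls this risk: the number of audits is only logarithmic in the density ratio.

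**Lemma 1.** *On $\Omega_1$, each pair $(j,b)$ stores at most $300\cdot4^b\ln B_{b+1}\le\exp(3\cdot2^b)$ snapshots during the entire run.*

A union bound over these snapshots introduces the second logarithm.

**Theorem 1.** *Let $c(\psi)>0$. There is an event $\Omega_2\subseteq\Omega_1$ of probability at least $1-\delta$ on which LARA satisfies*
$$\limsup_{n\to\infty}\mathcal E(h_n)\le\limsup_{t\to\infty}\|f_t-f\|\le\frac{80}{\sqrt{c(\psi)}} .$$
*In particular, if $c(\psi)=\infty$, its loss converges to the Bayes loss on $\Omega_2$.*

### 3.2 Bounding the number of queries

Let $q(A)$ be the number of points of $A$ that LARA ever queries. Define
$$\Psi(z)=\sup\{a_j: j\ge j_0,\ \sqrt{B_j}<z\},\qquad\sup\emptyset=0 .$$
Then $\Psi(z)=0$ for $z\le1/w$, and $\Psi(z)=O\big(\ln\ln z\,(\ln\ln\ln z)^3\big)$ as $z\to\infty$.

**Theorem 2.** *(a) If the problem is $B$-bounded, then $q(\mathcal X)\le\psi(B)$ on $\Omega_1$.*

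*(b) For every problem and every Borel set $A$,*
$$\mathbb E\big[q(A)\mathbf 1_{\Omega_1}\big]\le\frac\delta2+\int_A\Psi(z)\,dQ .$$

Part (b) has two consequences. First, with probability at least $1-\delta$, LARA never queries a point with $z\le1/w$. Second, suppose that $\int_{\mathcal X\setminus N}\Psi(z)\,dQ<\infty$, as holds for example when $\int z\ln(1+z)\,dP<\infty$. Then, almost surely on $\Omega_1$, all but finitely many queries fall in the source-null set $N$. This is so even if $N$ is dense in the support of the source.

## 4 Lower bounds

The budget in Theorem 1 cannot be improved by any learner, beyond the constant.

**Theorem 3.** *Let $\mathcal X=[0,1)$. The following hold even if only problems with uniform $P$ are considered.*

*(a) If a $(\psi,\epsilon,\delta)$-adaptive learner exists with $\delta<1/2$ and $0<\epsilon\le1/25$, then*
$$\sum_{i\ge1}\exp\big(-125\,\epsilon^2\,\psi(2^i)\big)<\infty,\qquad\text{and hence}\qquad c(\psi)\ge\frac1{125\,\epsilon^2}.$$

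*(b) Let $\psi$ be any budget and let $p>0$. No learner both satisfies $\limsup_n\mathcal E(h_n)\le1/25$ almost surely on every problem and, for every $B$, makes at most $\psi(B)$ queries with probability at least $p$ on every $B$-bounded problem.*

Adaptivity depends only on the Borel structure of $\mathcal X$, and every uncountable complete separable metric space is Borel isomorphic to $[0,1)$ [5, Theorem 15.6]. Theorems 1–3 therefore give our main result.

**Corollary 1.** *Let $\mathcal X$ be an uncountable complete separable metric space, let $0<\delta<1/2$, and let $\psi$ be a budget. A $(\psi,0,\delta)$-adaptive learner exists if and only if*
$$\frac{\psi(B)}{\ln\ln B}\to\infty .$$
*More generally, the infimum $\epsilon^*$ of those $\epsilon$ for which a $(\psi,\epsilon,\delta)$-adaptive learner exists satisfies*
$$\min\Big\{\frac1{25},\frac1{12\sqrt{c(\psi)}}\Big\}\le\epsilon^*\le\min\Big\{1,\frac{80}{\sqrt{c(\psi)}}\Big\}.$$

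By Markov's inequality, it follows that for small $\delta$ no consistent learner satisfies Theorem 2(b) with $\Psi(z)=O(\ln\ln z)$. The local bound is thus optimal up to a factor polynomial in $\ln\ln\ln z$.

Theorem 2(b) allows infinitely many queries in $N$, and it needs a tail condition outside $N$. Both features are unavoidable.

**Proposition 1.** *Suppose that, on every problem, a learner satisfies $\mathcal E(h_n)\to0$ with probability at least $1-\delta$. Let $f\equiv0$.*

*(a) If $Q(N)>0$, the learner makes infinitely many queries in $N$ with probability at least $1-2\delta$.*

*(b) For $\mathcal X=[0,1]$, there are marginals $Q\ll P$ on which it makes infinitely many queries with probability at least $1-2\delta$.*

These results concern the limit of the whole sequence $\mathcal E(h_n)$. Theorem 3 does not address guarantees made for each round separately. The thresholds $B_j$ are chosen to attain the asymptotic law and are not meant for practical use.

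## References

[1] C. Berlind and R. Urner, "Active nearest neighbors in changing environments," in *ICML*, 2015.

[2] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, 1977.

[3] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Annals of Statistics*, vol. 49, 2021.

[4] S. Kpotufe and G. Martinet, "Marginal singularity and the benefits of labels in covariate-shift," *Annals of Statistics*, vol. 49, 2021.

[5] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[6] S. Hanneke and S. Kpotufe, "On the value of target data in transfer learning," in *NeurIPS*, 2019.

[7] A. Guo, T. Sinha, D. Arvanitakis, V. Srinivas, A. Drlica-Wagner, A. P. Ji, and A. Vijayaraghavan, "Regularized transport weights: A principled approach for active domain adaptation," arXiv:2611.39072, 2026.

[8] L. Györfi and R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces," *JMLR*, vol. 22, 2021.

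[9] L. Devroye and L. Györfi, "No empirical probability measure can converge in the total variation sense for all distributions," *Annals of Statistics*, vol. 18, 1990.

[10] S. Ben-David and R. Urner, "On the hardness of domain adaptation and the utility of unlabeled target samples," in *ALT*, 2012.

[11] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, 1964.

[12] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, 1985.

[13] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[14] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," in *ICML*, 2015.

[15] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

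## A Related work

The requirement that accuracy be unconditional while queries adapt to the source is due to Berlind and Urner [1]. So is the idea of querying by comparing local source and target counts. Kpotufe and Martinet [4] extended that procedure to attain nearly minimax rates for Hölder regression functions with an unknown transfer exponent. Hanneke and Kpotufe [6] study the value of target labels for VC classes. Guo et al. [7] select queries through a transport objective and bound the risk relative to a hypothesis class. These works give finite-sample bounds, which we do not. Their bounds rely on regularity of $f$ or on a fixed comparison class, whereas we require convergence to the Bayes loss for every measurable $f$.

Without distribution shift, universal consistency is known in Euclidean spaces [2] and in all separable metric spaces [3]. Our source estimate is a nested variant of the prototype rule of Györfi and Weiss [8].

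The hiding step in our lower bound follows the random singular measures of Devroye and Györfi [9] and the collision argument of Ben-David and Urner [10]. We iterate it so that each doubling of the density ratio buys a fresh, misleading regression function. Iterated logarithms also appear in sequential tests of the sign of a mean [11]. There the union bound runs over scales of an unknown gap. Here the margin is fixed, and the bound runs over changes of the source estimate.

Audit is a minimum distance estimate in the style of [12, 13]. Reusing held-out labels by reacting only to substantial changes resembles [14]. Exponential integrability of the quadratic variation of a bounded martingale is classical [15]; we include a short proof.

## B Continuous regression functions

The iterated logarithm disappears under continuity.

**Proposition 2.** *Let $\psi$ be any unbounded budget and let $\delta\in(0,1)$. On every separable metric space, some learner meets both conditions of $(\psi,0,\delta)$-adaptivity on all problems with continuous $f$.*

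*Proof.* In phase $t$, let $\bar R_t=\max\{1,\max_xR_t(x)\}$ and query the first $m_t=\min\{t,\lfloor\psi(\bar R_t)\rfloor\}$ pool points. Let $g_m$ be the classifier of [3] trained on the first $m$ pool points. It satisfies $\mathcal E(g_m)\to0$ almost surely for every distribution on a separable metric space.

At $x$, find the $t$ nearest of the first $n_t$ source points. If they all lie within distance $1/(m_t+1)$, predict their majority label. Otherwise predict $g_{m_t}(x)$.

Work on $\Omega_1$. On a $B$-bounded problem, $\bar R_t\le B$ by (5) below, so the budget holds. Let $x$ be in the support of $P$. Since $t/n_t\to0$, its $t$ neighbors converge to $x$ almost surely. Their average label then converges to $f(x)$ almost surely, by continuity and Hoeffding's inequality.

If $m_t$ is bounded, so is $\bar R_t$, and Lemma 2 gives $Q(N)=0$. Then $Q$-almost every $x$ is in the support of $P$ and eventually uses the source vote. If $m_t\to\infty$, then $\mathcal E(g_{m_t})\to0$, and every point outside the support of $P$ eventually stops using the source vote. In both cases Fubini's theorem and dominated convergence give $\mathcal E(h_n)\to0$. □

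## C Proofs

Let $M_t=\mathbb E_P[f\mid\mathcal A_t]$, with $M_t=0$ on $P$-null cells. On $\Omega_1$, since $|u_t|\le1$, every $C\in\mathcal A_t$ satisfies
$$\int_C|u_t-M_t|\,dP\le|P(C)-\hat P_t(C)|+\Big|\int_Cu_t\,d\hat P_t-\int_Cf\,dP\Big|\le2\cdot4^{-t}.\tag{1}$$

Write $d=d_Q$. If $(j,b)$ is active in phase $t$, then $2^t\ge\sqrt{B_b}\ge2^{b+2}$. The distance computed in that phase is the integral of a function that is bounded by 2 and constant on the cells of $\mathcal A_t$. So on $\Omega_1$,
$$|d_{\hat Q_t}-d|\le2^{1-t}\le2^{-b}/2.\tag{2}$$

### C.1 Proof of Lemma 1

**Claim 1.** *Let $X_0,\dots,X_K$ be a martingale with values in $[-1,1]$, and let $V_i=\sum_{s=1}^i(X_s-X_{s-1})^2$. Then $\mathbb E\,e^{V_K/4}\le2$.*

*Proof.* Put $\xi=X_i-X_{i-1}$. By convexity, $2(e^{r/4}-1)\le r$ for $r\in[0,4]$. Hence
$$e^{\xi^2/4}(2-X_i^2)\le2-X_i^2+\xi^2 .$$
Given the past, the right side has mean $2-X_{i-1}^2$. Thus $e^{V_i/4}(2-X_i^2)$ is a supermartingale. It starts at a value at most 2 and is at least $e^{V_i/4}$. □

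*Proof of Lemma 1.* The snapshots are determined by the estimation data, which we fix in $\Omega_1$. Put $B=B_{b+1}$, $\theta=2^{-b}$ and $W_t=\{L_t\le b\}=\{R_t<B\}$. The sets $W_t$ decrease with $t$. Every cell $C\in\mathcal A_t$ inside $W_t$ satisfies
$$Q(C)\le B\big(P(C)+2\cdot4^{-t}\big)+2\cdot4^{-t}\le B\,P(C)+4B\,4^{-t}.\tag{3}$$
Combining this with (1) and summing over cells gives
$$\|u_t-M_t\|_{W_t}\le10B\,2^{-t}.\tag{4}$$

Let $t^*=\lceil\log_2(400B/\theta)\rceil$ and $v=4\ln(100B/\theta)$. Consider consecutive snapshots taken in phases $t_0<\dots<t_K$, with $t_0\ge t^*$ and $K\ge1$, and let $D_0,\dots,D_K$ be their regions. By (2), consecutive snapshots are at $d$-distance more than $\theta/2$. Since $D_i\subseteq W_{t_i}\subseteq W_{t_{i-1}}$, inequality (4) yields
$$\frac\theta2\le Q(D_i\triangle D_{i-1})+\frac\theta{20}+\|M_{t_i}-M_{t_{i-1}}\|_{W_{t_i}},\qquad i=1,\dots,K.$$
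Levels never decrease, so each point enters the layer at most once and leaves it at most once. The first terms therefore sum to at most 2.

For the last terms, let $V_i=\sum_{s=1}^i(M_{t_s}-M_{t_{s-1}})^2$ and
$$Z=\bigcup_{i}\big(W_{t_i}\cap\{V_i>v\}\big).$$
Split $Z$ according to the first index $i$ that witnesses membership. The $i$-th part is a union of cells of $\mathcal A_{t_i}$ inside $W_{t_i}$. Apply (3) to each part, and apply Claim 1 and Markov's inequality under $P$. This gives
$$Q(Z)\le B\,P(V_K>v)+8B\,2^{-t^*}\le2Be^{-v/4}+\frac\theta{50}=\frac\theta{25}.$$

Outside $Z$ we have $\sum_i\mathbf 1_{W_{t_i}}(M_{t_i}-M_{t_{i-1}})^2\le v$, because the sets $W_t$ decrease. By Cauchy–Schwarz, the corresponding sum of absolute increments is at most $\sqrt{Kv}$. Altogether,
$$\frac{K\theta}2\le2+\frac{K\theta}{20}+\frac{2K\theta}{25}+\sqrt{Kv}.$$
Since $v\ge4$, this implies $K\theta/3\le2\sqrt{Kv}$, that is, $K\le36v/\theta^2$.

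The total number of snapshots is thus at most $t^*+36v/\theta^2$. We have $\ln(400/\theta)\le\ln B$, so $t^*\le4\ln B$ and $v\le8\ln B$. This proves the first bound. The second follows from $\ln B=\exp(2^{b+1})$ and $300\cdot4^b\le\exp(2^b)$. □

### C.2 Proof of Theorem 1

We first show that the singular part leaves every bounded range of levels, and that the source estimate is accurate on what remains.

**Lemma 2.** *On $\Omega_1$, $R_t(x)\to\infty$ for $Q$-almost every $x\in N$. Moreover, $\|u_t-f\|_{\{L_t\le b\}}\to0$ for every fixed $b$.*

*Proof.* The cells of $\mathcal A_t$ with $Q$-mass below $3^{-t}$ have total mass at most $(2/3)^t$. By Borel–Cantelli, $4^{-t}/Q(C_t(x))\to0$ for $Q$-almost every $x$.

Let $\mu=(P+Q)/2$. By martingale convergence, $P(C_t(x))/\mu(C_t(x))\to\frac{dP}{d\mu}(x)$ for $\mu$-almost every $x$, and this limit vanishes almost everywhere on $N$. So for $Q$-almost every $x\in N$ and all large $t$,
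$$R_t(x)\ge\frac{Q(C_t(x))-2\cdot4^{-t}}{P(C_t(x))+2\cdot4^{-t}}\longrightarrow\infty .$$

By (1) and martingale convergence, $u_t\to f$ in $L^1(P)$. Since $|u_t-f|\le2$ and $z$ is $P$-integrable,
$$\|u_t-f\|_{\{L_t\le b\}}\le\int|u_t-f|\,z\,dP+2\,Q(N\cap\{L_t\le b\})\to0.\qquad\square$$

Next we show that all stored verdicts are reliable at once.

**Lemma 3.** *There is an event $\Omega_2\subseteq\Omega_1$ of probability at least $1-\delta$ on which the following hold for every phase $t$ and every active pair $(j,b)$, with layer $D$ and $\tau=\tau_{j,b}$.*

*(a) If $\|u_t-f\|_D\le\tau/2$, then $f_t=u_t$ on $D$.*

*(b) For every $g\in G_b$, $\ \|f_t-f\|_D\le3\|g-f\|_D+5\tau$.*

*Proof.* Fix estimation data in $\Omega_1$. This fixes all snapshots, and the pool is independent of them. Each audit of $(j,b)$ computes at most $(|G_b|+1)^3\le\exp(3\cdot2^b)$ averages of $a_j$ independent variables in $[-2,2]$. By Hoeffding's inequality, each average is farther than $\tau$ from its mean with probability at most $2\exp(-a_j\tau^2/8)=2\exp(-8\cdot2^b)$. By Lemma 1, the probability that this ever happens is at most
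$$\sum_{b\ge j_0}2b\exp(-2\cdot2^b)\le\exp(-2^{j_0})\le\delta/2 .$$
Let $\Omega_2$ be the part of $\Omega_1$ on which it never happens.

Let $(D',u')$ be the snapshot stored at the end of phase $t$, and let $\mathcal V$ and $\mathcal S$ be as in its audit. Put $\Delta(v)=\max_{s\in\mathcal S}|\int_{D'}s\,(f-v)\,dQ|$. On $\Omega_2$, every $v\in\mathcal V$ satisfies
$$|\hat\Delta(v)-\Delta(v)|\le\tau,\qquad\Delta(v)\le\|v-f\|_{D'} .$$

By (2), $d((D,u_t),(D',u'))\le2\cdot2^{-b}\le\tau/4$, where we used $\tau\ge8b^{-3/2}$. Consequently $\|u_t-f\|_D$ and $\|u'-f\|_{D'}$ differ by at most $\tau/2$. So do $\|g-f\|_D$ and $\|g-f\|_{D'}$, for every $g\in G_b$.

(a) The hypothesis gives $\|u'-f\|_{D'}\le\tau$. Hence $\hat\Delta(u')\le2\tau$, and the verdict is "accept".

(b) Put $e=\|g-f\|_{D'}\le\|g-f\|_D+\tau/2$. For $v\in\mathcal V$, the choice $s=\operatorname{sign}(v-g)$ shows that $\|v-g\|_{D'}\le\Delta(v)+e$. Therefore
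$$\|v-f\|_{D'}\le\Delta(v)+2e .$$
If the verdict is "accept", then $\Delta(u')\le3\tau$, so $\|u_t-f\|_D\le2e+3.5\tau$. If the verdict is a function $\hat g$, then $\Delta(\hat g)\le\Delta(g)+2\tau\le e+2\tau$, so $\|\hat g-f\|_D\le3e+2.5\tau$. Both bounds imply the claim. □

*Proof of Theorem 1.* Work on $\Omega_2$. The sequence $b_t$ is nondecreasing.

Suppose first that $b_t$ is bounded. Then the active pairs are eventually fixed, and $\|u_t-f\|\to0$ by Lemma 2. By Lemma 3(a), eventually $f_t=u_t$, so $\|f_t-f\|\to0$.

Suppose now that $b_t\to\infty$. Since $c(\psi)>0$, the budget is unbounded and $k(b_t)\to\infty$. Fix $J\ge j_0$ and $g\in G_J$. For large $t$, the pairs $(j,j)$ with $j_0\le j\le J$ are active, and Lemmas 2 and 3(a) give $f_t=u_t$ on $\{L_t\le J\}$. The other active layers partition the rest of the space, and their classes contain $g$. Summing Lemma 3(b) over them gives
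$$\|f_t-f\|\le\|u_t-f\|_{\{L_t\le J\}}+3\|g-f\|+40\sum_{j>J}j^{-3/2}+5\,\tau_{k(b_t),b_t}.$$
The first term tends to zero. By martingale convergence under $Q$, $\min_{g\in G_J}\|g-f\|\to0$ as $J\to\infty$. Hence
$$\limsup_t\|f_t-f\|\le40\limsup_{b\to\infty}\sqrt{2^b/a_{k(b)}} .$$

If $k(b)=b$, then $2^b/a_{k(b)}=b^{-3}$. If $j_0\le k(b)<b$, then $4a_{k(b)}\ge a_{k(b)+1}>\psi(B_b)$. Since $2^b=\ln\ln B_b$, this gives $2^b/a_{k(b)}\le4\ln\ln B_b/\psi(B_b)$. The limit superior is therefore at most $80/\sqrt{c(\psi)}$. □

### C.3 Proof of Theorem 2

On $\Omega_1$, for every $r>0$,
$$R_t(x)\ge r\ \Longrightarrow\ \text{some cell }C\ni x\text{ has }Q(C)>0\text{ and }Q(C)\ge r\,P(C).\tag{5}$$

(a) A query in phase $t$ requires $k(b_t)>0$. Then $B_{b_t}\le B$ by (5), so the index of the queried point is at most $a_{k(b_t)}\le\psi(B_{b_t})\le\psi(B)$.

(b) Let $\Lambda_j$ be the union of all cells, of any depth, with $Q(C)>0$ and $Q(C)\ge B_jP(C)$. The maximal such cells are disjoint, so $P(\Lambda_j)\le1/B_j$. It follows that
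$$Q(A\cap\Lambda_j)\le Q\big(A\cap\{z>\sqrt{B_j}\}\big)+B_j^{-1/2}.$$

Assign each pool index $i$ to the least $j\ge j_0$ with $i\le a_j$, and let $\alpha_j$ be the number of indices assigned to $j$. By (5), on $\Omega_1$ a pool point assigned to $j$ is queried only if it lies in $\Lambda_j$. Thus
$$\mathbb E[q(A)\mathbf 1_{\Omega_1}]\le\sum_{j\ge j_0}\alpha_j\,Q(A\cap\Lambda_j)\le\int_A\Psi(z)\,dQ+\sum_{j\ge j_0}a_jB_j^{-1/2}.$$
Finally $a_jB_j^{-1/2}\le\exp(-2\cdot2^j)$, so the last sum is at most $\exp(-2^{j_0})\le\delta/2$. □

### C.4 Proof of Theorem 3

Put $\gamma=5\epsilon\le1/5$, taking $\epsilon=1/25$ in part (b). Let $P$ be uniform on $[0,1)$.

**The construction.** We will choose integers $\nu_i\ge2^i$ one after another. Expand $x\in[0,1)$ in the mixed radix system with bases $\nu_1,2,\nu_2,2,\dots$, and call its digits $p_1,e_1,p_2,e_2,\dots$. An *$i$-interval* consists of the points with given digits $p_1,e_1,\dots,p_i$.

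For every $i\ge1$, give each $i$-interval a uniform random bit and a uniform random sign, all independent. Write $\beta_i(x)$ and $\sigma_i(x)$ for those of the $i$-interval containing $x$, and set $\sigma_0=0$. Let
$$A_0=[0,1),\qquad A_i=\{x\in A_{i-1}:e_i=\beta_i(x)\},$$
so that $P(A_i)=2^{-i}$. Define
$$f^{(i)}=\begin{cases}\gamma+4\gamma\sigma_{s-1}&\text{on }A_{s-1}\setminus A_s,\quad1\le s\le i,\\ \gamma+2\gamma\sigma_i&\text{on }A_i.\end{cases}$$
Let $f^{(\infty)}$ follow the first line for all $s\ge1$ and equal $\gamma$ on $\bigcap_sA_s$. All these functions take values in $[-1,1]$.

Let $Q_i$ be uniform on $A_i$. Let $Q_\infty$ draw the digits $p_s$ independently and uniformly, and set each $e_s$ equal to $\beta_s$. Almost surely the digits are not eventually all maximal, so they are the expansion of a point of $\bigcap_sA_s$.

We consider three kinds of experiment. Each first draws the bits and signs, and then runs the learner.

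- $\Pr_i$ uses the problem $(P,Q_i,f^{(i)})$, which is $2^i$-bounded.
- $\Pr_\infty$ uses the problem $(P,Q_\infty,f^{(\infty)})$.
- $\Pr'_i$ is the same as $\Pr_i$, except that target labels have mean $\gamma$.

The first two are mixtures of covariate shift problems, so the learner's guarantees apply to them. The third is used only for comparison. The learner's *view* consists of its random seed, the data received, and the answers to its queries.

**Lemma 4.** *Let $i\ge1$. Under each of $\Pr_i$ and $\Pr_\infty$, the law of the view through round $n$ is within total variation distance $2n^2/\nu_i$ of its law under $\Pr'_{i-1}$.*

*Proof.* We prove this even when all $n$ target labels are revealed. Condition on the bits and signs of depth less than $i$. The $i$-intervals containing the $2n$ points have the same joint law in the three experiments, and they are independent of the remaining bits and signs. The digits $p_i$ are independent and uniform, so the intervals are distinct except with probability at most $2n^2/\nu_i$.

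Condition on distinct intervals. The $2n$ labeled points now depend on disjoint sets of the remaining bits and signs, so they are independent. It suffices to compare them one at a time.

A target point is uniform in its interval, because the bits that determine its digits are independent and uniform. Given its position, its label has mean $\gamma$. Under $\Pr_i$ this holds because $\sigma_i$ has mean zero and is independent of the position.

A source point is also uniform in its interval. Outside $A_{i-1}$, its label has the same mean in all three experiments. Inside $A_{i-1}$, given its position, it belongs to $A_i$ with probability $1/2$. Under $\Pr_i$ and $\Pr_\infty$ its label therefore has mean
$$\tfrac12(\gamma+4\gamma\sigma_{i-1})+\tfrac12\gamma=\gamma+2\gamma\sigma_{i-1},$$
as it does under $\Pr'_{i-1}$. □

**An observable statistic.** Let $\phi_n$ be the fraction of the target points of rounds $n+1,\dots,2n$ on which $h_n=-1$. In every experiment, Hoeffding's inequality and Borel–Cantelli show that $\phi_n$ minus the target mass of $\{h_n=-1\}$ tends to zero almost surely.

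Under $\Pr_\infty$ we have $\mathcal E(h)=\gamma\,Q_\infty(h=-1)$, and $\epsilon/\gamma=1/5$. So almost surely,
$$\limsup_n\mathcal E(h_n)\le\epsilon\ \Longrightarrow\ \phi_n<1/4\text{ for all large }n.\tag{6}$$

Under $\Pr_i$ we have $\mathcal E(h)\ge\gamma\big(Q_i(\sigma_i=-1)-Q_i(h=-1)\big)$. Call the signs *balanced* if $Q_i(\sigma_i=-1)\ge0.48$. This mass is an average of at least $2^i$ independent fair bits. The probability $\pi_i$ of imbalance therefore tends to zero, however the bases are chosen. Almost surely under $\Pr_i$,
$$\text{balanced and }\limsup_n\mathcal E(h_n)\le\epsilon\ \Longrightarrow\ \phi_n\ge1/4\text{ for all large }n.\tag{7}$$

In both parts we choose times $1=r_0<r_1<\cdots$ alternately with the bases, and we set $\nu_i=2^{i+3}r_{i-1}^2$. This is possible because $\Pr_i$ and $\Pr'_i$ depend only on $\nu_1,\dots,\nu_i$. With $n=2r_{i-1}$, the bound in Lemma 4 equals $2^{-i}$.

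*Proof of (a).* Let $E_i$ be the event that $\phi_{r_i}\ge1/4$ and at most $\psi(2^i)$ queries are made through round $2r_i$. By (7) and adaptivity, we can choose $r_i$ so large that
$$\Pr\nolimits_i[E_i]\ge1-\delta-\pi_i-2^{-i}.$$

Put $\kappa=(1-2\delta)/3>0$. By (6), with $\Pr_\infty$-probability at least $1-\delta$ only finitely many $E_i$ occur. So there is an $i_0$ such that, with $\Pr_\infty$-probability at least $1-\delta-\kappa$, no $E_i$ with $i\ge i_0$ occurs.

For $i\ge i_0$, let $H_i$ be the event that none of $E_{i_0},\dots,E_{i-1}$ occurs. It is determined by the view through round $2r_{i-1}$. Lemma 4 gives $\Pr_i[H_i]\ge\Pr_\infty[H_i]-2^{1-i}$. Hence, for all large $i$,
$$\Pr\nolimits_i[E_i\cap H_i]\ge1-2\delta-\kappa-o(1)\ge\kappa.\tag{8}$$

We now transfer (8) to $\Pr'_i$. Given the bits, signs, seed, source examples and target points, the experiments $\Pr_i$ and $\Pr'_i$ differ only in the answers to queries. Let $\Gamma$ be the likelihood ratio of $\Pr_i$ to $\Pr'_i$ for the answers received through round $2r_i$, counting only the first $\lfloor\psi(2^i)\rfloor$ of them.

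Each factor of $\Gamma$ compares a label of mean $\gamma\pm2\gamma$ with one of mean $\gamma$. Its conditional second moment under $\Pr'_i$ is $1+4\gamma^2/(1-\gamma^2)\le e^{5\gamma^2}$. Thus $\mathbb E'_i\,\Gamma^2\le\exp(5\gamma^2\psi(2^i))$. On $E_i$ no answer is left uncounted, so Cauchy–Schwarz gives
$$\kappa^2\le\big(\mathbb E'_i[\Gamma\,\mathbf 1_{E_i\cap H_i}]\big)^2\le\exp\big(5\gamma^2\psi(2^i)\big)\,\Pr\nolimits'_i[E_i\cap H_i].$$
Applying Lemma 4 at depth $i+1$, we obtain for all large $i$
$$\Pr\nolimits_\infty[E_i\cap H_i]\ge\kappa^2\exp\big(-5\gamma^2\psi(2^i)\big)-2^{-i-1}.$$

The events $E_i\cap H_i$ are disjoint, so their probabilities sum to at most 1. Since $5\gamma^2=125\epsilon^2$, the series in the theorem converges.

Its terms are nonincreasing, so they are eventually at most $1/i$. That is, $\psi(2^i)\ge(\ln i)/(125\epsilon^2)$ for large $i$. For $2^i\le B<2^{i+1}$ we have $\psi(B)\ge\psi(2^i)$ and $\ln\ln B\le\ln(i+1)$. Hence $c(\psi)\ge1/(125\epsilon^2)$. □

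*Proof of (b).* Suppose that such a learner exists and that $\nu_1,\dots,\nu_i$ are fixed. For any $n$, apply Lemma 4 at depth $i+1$ with arbitrarily large trial values of $\nu_{i+1}$. It shows that, with $\Pr'_i$-probability at least $p$, at most $\psi(2^{i+1})$ queries are made through round $n$. Letting $n\to\infty$, the total number of queries is finite with $\Pr'_i$-probability at least $p$.

Each answer has positive conditional probability under both $\Pr_i$ and $\Pr'_i$. So on runs with finitely many queries, the joint law of the signs, bits and entire view under $\Pr'_i$ is absolutely continuous with respect to that under $\Pr_i$. By (7), under $\Pr_i$ balance almost surely implies that eventually $\phi_n\ge1/4$. We can therefore choose $r_i$ with
$$\Pr\nolimits'_i[\phi_{r_i}\ge1/4]\ge p-\pi_i-2^{-i}.$$

By Lemma 4, $\Pr_\infty[\phi_{r_i}\ge1/4]\ge p-o(1)$. So with $\Pr_\infty$-probability at least $p$, we have $\phi_n\ge1/4$ infinitely often. This contradicts (6). □

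### C.5 Proof of Proposition 1

(a) Let $F_m$ be the event that at most $m$ points of $N$ are queried. Compare $f\equiv0$ with $f_\pm=\pm\gamma\mathbf 1_N$ for $\gamma\in(0,1)$. The source data have the same law in all three problems. On $F_m$, the likelihood ratio of the view under $f_\pm$ to the view under $f\equiv0$ is at least $(1-\gamma)^m$.

Since $Q(N)>0$, no sequence of classifiers has vanishing excess loss for both $f_+$ and $f_-$. Each of the two failures has probability at most $\delta$ under its own problem. So under $f\equiv0$ we have $\Pr[F_m]\le2\delta(1-\gamma)^{-m}$. Let $\gamma\to0$ and then $m\to\infty$.

(b) Let $Q$ be uniform on $[0,1]$ and let $P_1$ be uniform on $(1/2,1]$. Suppose that $P_i$ is carried by $(2^{-i},1]$. By (a), there is a round $r_i$, larger than all earlier ones, by which the learner has made $i$ queries on $(P_i,Q,0)$ with probability at least $1-2\delta-1/i$. Let $P_{i+1}$ be the mixture that gives weight $2^{-i}/r_i$ to the uniform distribution on $(2^{-i-1},2^{-i}]$ and the remaining weight to $P_i$.

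The $P_i$ converge in total variation to a distribution $P$ with almost everywhere positive density, so $Q\ll P$. The distance between $P$ and $P_i$ is at most $2^{1-i}/r_i$. On $(P,Q,0)$ the learner therefore makes at least $i$ queries with probability at least $1-2\delta-1/i-2^{1-i}$. Letting $i\to\infty$ proves the claim. □
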